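# Learning Rate Warm-up Solves Well-Separated Mixtures without Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are believed to carry gradient descent (GD) out of poor local minima. Mohtashami, Jaggi and Stich proved this for landscapes that lead to the optimum everywhere outside an isolated sharp well. We prove it for two standard objectives that lack this structure: the $k$-means loss and the Gaussian mixture likelihood. The data consist of $k$ polynomially separated clusters of similar size with nearly orthogonal means, and the model has exactly $k$ centers. From a small random initialization, slightly perturbed GD with a linear warm-up reaches the global minimum in polynomial time. Previous guarantees for gradient methods on this likelihood with general $k$ need extra centers or a good initialization. We also determine the limiting loss as a function of the learning rate, and show that it drops to zero at a sharp threshold. In contrast, on a high-dimensional instance of the same problem, small learning rates fail for super-polynomially many steps under Gaussian noise of any fixed magnitude.

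## 1 Introduction

Training usually begins by raising the learning rate to a value that classical theory does not cover. A common explanation is that large steps reject bad minima, but it is hard to turn this into a theorem. Linear stability identifies the minima at which GD cannot stop. It does not say where the iterates go next.

Mohtashami, Jaggi and Stich [1] gave a setting in which this question can be answered. Their functions are one-point strongly convex towards the global minimum outside a sharp well, so leaving the well is enough. They also argued, through a one-dimensional example and experiments, that stochastic noise cannot replace a large learning rate. This leaves open whether the same mechanism solves a standard learning problem with many spurious minima, where an escape could lead to another trap or to divergence.

In this work we show that it does, for clustering. When $k$ centers are fitted to $k$ clusters, a small random initialization typically gives several clusters to some centers and none to others. The curvature at a center equals the fraction of the data it serves. These spurious minima are therefore sharper than the global minimum, and there is a range of learning rates at which they are all unstable while the global minimum is stable.

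Our main task is to follow GD through the resulting instabilities. We prove that under a slow warm-up, an overloaded center oscillates until it hands exactly one cluster to an unused center, and then settles again. The hand-overs end with one center on each cluster.

Our contributions are the following:

- Proving that a linear warm-up finds the global minimum of exactly parameterized $k$-means and Gaussian mixture objectives in polynomial time, for any number of tight, nearly orthogonal clusters.
- Computing the limiting loss along the warm-up, which locates the learning rate at which training starts to succeed.
- Showing that isotropic noise with a small learning rate does not reproduce this effect.

## 2 Related Work

That GD cannot settle at a minimum sharper than $2/\gamma$ is the basis of the stability analysis of Wu et al. [2] and of the escape lemma in [1]. Our starting point is the same. Cohen et al. [3] observed that training operates near this threshold, and Damian et al. [4] explained how oscillations reduce the sharpness. Our hand-overs are a combinatorial form of their self-stabilization. Large steps have also been shown to produce threshold neurons in a simplified model [5] and to re-balance the pathways of deep linear networks [6].

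Several works study schedules. Kalra and Barkeshli [7] find that warm-up moves networks to flatter regions, and Alimisis et al. [8] prove that it speeds up convergence under generalized smoothness. Liu et al. [9] use small initial steps to avoid the spurious optimum of a two-layer residual network. Ozgul et al. [10] prove an exponential benefit of learning rate decay on block-separable functions, where the learning rate acts as a temperature. In our result the learning rate acts through instability, and the noise enters the running time only through its logarithm.

For Gaussian mixtures, EM converges globally with two balanced components [11, 12]. With $k\ge3$, Jin et al. [13] construct well-separated mixtures on which EM, and GD with step size below $1$, fail with probability $1-e^{-\Omega(k)}$ when initialized at random samples. Zhou et al. [14] obtain global convergence of gradient EM using $\Omega(k\log k)$ components, and Zhang et al. [15] study the separation this requires. Other recent results concern population EM in one dimension [16] or a different objective [17]. We keep the likelihood and use exactly $k$ components. In exchange, we need more separation than [14] and a condition on the angles between the means. To our knowledge, no earlier result gives global convergence of GD in this exactly parameterized setting for general $k$.

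Bottou and Bengio [18] observed that the Hessian of $k$-means consists of the cluster sizes. Minima in which one center fits many clusters are described by Qian et al. [19]. Practical algorithms repair them by explicitly relocating centers [20], and over-relaxed updates go back to Jancey [21]. Finally, a slow passage through a period-doubling threshold delays the instability [22]. We prevent this delay with a tiny perturbation, as is done for saddle points [23].

## 3 Main Results

**Global Convergence with a Large Learning Rate.** We scale the loss so that the descent lemma covers learning rates below $2$. With $k$ equal clusters, a center serving two of them becomes unstable at $\gamma=k$. The global minimum stays stable until $\gamma=2k$.

**Theorem 1 (Informal).** *Suppose the data form $k$ tight clusters of nearly equal size with nearly orthogonal means. Slightly perturbed GD with $k$ centers, a small random initialization and a polynomially long linear warm-up to $\gamma=1.5k$ converges to the global minimum with high probability.*

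This covers mixtures with random means in dimension $\mathrm{polylog}(k)$. After a random feature map, it covers sufficiently separated clusters in any arrangement (Corollary 1).

**Dependence of the Loss on the Learning Rate.** The proof describes the whole trajectory, so it also shows what each learning rate achieves.

**Theorem 2 (Informal).** *For equal clusters with orthonormal means and $k\to\infty$, the loss along the warm-up converges to an explicit step function of $\gamma/k$. It exceeds $0.13$ below $\gamma/k=1$ and vanishes between $1$ and $2$.*

**Noise Does Not Replace the Learning Rate.** Proposition 3 of [1] makes this point for a function designed for the purpose. We establish it for $k$-means on orthonormal points.

**Theorem 3 (Informal).** *In high dimension $d$, GD with a constant learning rate at most $1$ and Gaussian noise of any fixed magnitude keeps a loss of at least $1/6$ for $e^{\sqrt d}$ steps. The same holds for a wide range of annealing schedules.*

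## 4 Theoretical Analysis

Given $N$ points $x\in\mathbb R^d$ and $k\geq 2$ centers $W=(w_1,\dots,w_k)$, we minimize

$$f(W)=-\frac{\tau}{N}\sum_x\log\sum_{j=1}^k\exp\Big(-\frac{\|x-w_j\|^2}{2\tau}\Big).$$

Up to an additive constant, this is $\tau$ times the average negative log-likelihood of the mixture $\frac1k\sum_j\mathcal N(w_j,\tau I)$. For $\tau=0$ we take the limit $f_0(W)=\frac1{2N}\sum_x\min_j\|x-w_j\|^2$, the $k$-means loss. We have

$$f_0-\tau\log k\le f\le f_0,\qquad \nabla_jf(W)=\frac1N\sum_x r_j(x)(w_j-x), \tag{1}$$

where $r_j(x)$ is the softmax weight of center $j$. For $\tau=0$ it is the indicator of the nearest center, with ties broken arbitrarily. The algorithm is

$$w_{j,t+1}=w_{j,t}-\gamma_t\big(\nabla_jf(W_t)+\xi_{j,t}\big),\qquad \xi_{j,t}\sim\mathcal N(0,\sigma_t^2I)\ \text{independent}. \tag{2}$$

**Definition 1 ($(\delta,\rho)$-clustered data).** The data are partitioned into clusters $C_1,\dots,C_k$, with weights $\pi_i=|C_i|/N$ and means $\theta_i$, such that for all $i,l$ and all $x\in C_i$,

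$$0.9\le k\pi_i\le1.1,\qquad|\langle\theta_i,\theta_l\rangle-\mathbf 1_{i=l}|\le\delta,\qquad\|x-\theta_i\|\le\rho.$$

For a nonempty $S\subseteq[k]$, write $\pi(S)=\sum_{i\in S}\pi_i$ and $c_S=\sum_{i\in S}\pi_i\theta_i/\pi(S)$. The two stability thresholds are

$$\gamma_-=\frac{2}{\min_{i\ne l}(\pi_i+\pi_l)},\qquad\gamma_+=\frac2{\max_i\pi_i}.$$

### 4.1 Reaching the Global Minimum with a Warm-up

**Assumption 1.** Let $\varepsilon\in(0,0.1]$, $\sigma>0$ and $L=\log(1/\sigma)$. For a sufficiently large absolute constant $C_0$, the integers $n$ and $T\ge2$ satisfy

$$n\ge C_0\log T,\qquad d\ge n^8,\qquad\sigma\le T^{-3},\qquad T\ge k^6d^2L^3n^{18}/\varepsilon^2. \tag{3}$$

The data are $(n^{-3},1/T)$-clustered, and $0\le\tau\le1/(TL)$. For $t<T$ we use

$$\gamma_t=\Gamma\,\frac{t+1}{T},\qquad\sigma_t=\sigma,\qquad\text{where}\quad(1+\varepsilon)\gamma_-\le\Gamma\le(1-\varepsilon)\gamma_+.$$

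For $t\ge T$ we use $\gamma_t=\Gamma$ and $\sigma_t=0$.

The peak $\Gamma=1.5k$ is always admissible. If $d\ge\mathrm{polylog}(k/\varepsilon)$, then (3) can be met with $\sigma=T^{-3}$, a logarithmic $n$, and $T=\tilde O(k^6d^2/\varepsilon^2)$.

Let $z_1,\dots,z_k\sim\mathcal N(0,n^{-6}I/d)$ be independent. We allow two initializations.

- **Random:** $w_{j,0}=z_j$.
- **Trapped:** $w_{j,0}=w_j^\dagger+z_j$. Here $[k]$ is partitioned into fewer than $k$ sets of size at most $n$, and $W^\dagger$ has one center at each $c_S$ and the rest at the origin.

By (6) below, the nearest-center assignment is constant near each such $W^\dagger$. Hence $W^\dagger$ is a spurious local minimum of $f_0$, with sharpness $\max_S\pi(S)$. For $\tau>0$, the gradient there is exponentially small.

The following lemma is the key to the analysis. Set $\eta=n\sqrt{L/T}$.

**Lemma 1.** *Under Assumption 1 and either initialization, the following hold up to time $T$ with probability $1-O(\varepsilon/n)$.*

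1. *All points of a cluster have the same nearest center. Let $S_{j,t}$ be the set of clusters nearest to center $j$ at time $t$.*
2. *These sets change only by hand-overs. In a hand-over, a center holding a set $S$ with $|S|\ge2$ loses exactly one cluster, which becomes the only cluster of a previously unused center. Every such set that occurs undergoes a hand-over, at a time $t\le(1-\varepsilon/2)T$ with $|\gamma_t\pi(S)-2|\le\eta$.*
3. *If $S_{j,r}=S\ne\emptyset$ for $t'\le r<t$, and $\gamma_{t-1}\pi(S)\le2$, then*
$$\|w_{j,t}-c_S\|\le2\prod_{r=t'}^{t-1}|1-\gamma_r\pi(S)|+1/T.$$

The proof, in Appendix B, rests on three observations. A center forgets its past before it becomes unstable, so it oscillates in a random direction and does not disturb other centers. The amplitude grows so slowly that its clusters reach the boundary of its cell one at a time. After losing a cluster, the center is stable again and keeps the others.

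**Theorem 1 (Formal).** *Under Assumption 1 and either initialization, with probability at least $1-\varepsilon$ the centers can be relabeled so that $\|w_{i,T}-\theta_i\|\le2/T$ for all $i$. On this event, there is a global minimizer $W_\star$ of $f$ with*
$$\|W_{T+t}-W_\star\|_F\le(1-\varepsilon)^t\qquad\text{for all }t\ge0.$$

The proof is in Appendix C. The next corollary, proved in Appendix D, gives two sources of clustered data.

**Corollary 1.** *Assume (3) and $N\le e^n$. In each case below, the data are $(n^{-3},1/T)$-clustered with probability at least $1-1/T$.*

1. *(Gaussian mixtures.) The data are $N\ge kn$ samples from $\frac1k\sum_i\mathcal N(\mu_i,\tau I)$, where the $\mu_i$ are independent uniform unit vectors and $0<\tau\le1/(16dT^2)$. Theorem 1 then gives convergence to the maximum likelihood estimator.*
2. *(Arbitrary arrangements.) Points $y$ in any Euclidean space form $k$ clusters with weights as in Definition 1, diameters at most $r$ and mutual distances at least $\Delta$. The data are their random Fourier features [24],*
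$$\phi(y)=\sqrt{2/d}\,\big(\cos\langle a_q,y\rangle,\ \sin\langle a_q,y\rangle\big)_{q\le d/2},$$
*where $d$ is even, the $a_q\sim\mathcal N(0,I/B^2)$ are independent, and $2Tr\le B\le\Delta/\sqrt n$.*

### 4.2 The Loss as a Function of the Learning Rate

For an integer $b\ge1$ and $R\sim\mathrm{Poisson}(1)$, let $\ell_b=\frac12\mathbb E(\min(R,b)-1)_+$. Thus $\ell_1=0$, $\ell_2=\frac12-\frac1e\approx0.132$, and $\ell_b$ increases to $\frac1{2e}\approx0.184$.

**Theorem 2 (Formal).** *Let $k\to\infty$ under Assumption 1, with $\varepsilon$ fixed, orthonormal means, equal weights and random initialization. If $t=t(k)<T$ satisfies $\gamma_t/k\to s\in(\frac2{b+1},\frac2b)$, then $f(W_t)\to\ell_b$ in probability. Moreover, with probability tending to one, $f(W_t)\ge0.13$ for all $t$ with $\gamma_t\le(1-\varepsilon)k$.*

The proof is in Appendix E. Since $\min f\to0$ and $\gamma_-=k$ in this setting, the warm-up must reach $\gamma_-$, up to a factor $1-\varepsilon$, before it succeeds.

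### 4.3 Small Learning Rates with Stochastic Noise

Define the temperature of (2) as $K_t=d\gamma_t\sigma_t^2$.

**Theorem 3 (Formal).** *Let the data be $k$ orthonormal points, with $\tau=0$, $n\ge C_0\log k$ and $d\ge(kn)^{40}$. Use the random initialization and any deterministic schedules $\gamma_t\in(0,1]$ and $\sigma_t\ge0$ such that*
$$\sup_tK_t\le d^{1/10}\qquad\text{or}\qquad\inf_tK_t\ge7.$$
*Then $f(W_t)\ge1/6$ for all $t\le e^{\sqrt d}$, with probability tending to one as $k\to\infty$, uniformly over the schedules.*

The proof is in Appendix F. The two ranges overlap, so every constant choice of $\gamma\le 1$ and $\sigma$ is covered. For $n$ a large multiple of $\log d$, Theorem 1 solves the same instance from the same initialization in polynomially many steps.

## 5 Future Work

We require the ratio of separation to cluster radius to be $\tilde\Omega(k^6d^2)$. Specialized algorithms cluster such data easily, so our results concern the behavior of GD and do not improve on those algorithms. A much smaller separation would require following clusters that are partly handed over. We also do not treat initialization at data points or the unperturbed algorithm.

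Theorem 3 leaves out schedules that visit both temperatures below $7$ and temperatures above $d^{1/10}$. It is also specific to isotropic noise. A single-sample step of size near $1$ can move a center onto one of its clusters and release the others, so mini-batch noise needs a separate analysis.

## 6 Conclusion

For the mixtures studied here, the spurious minima found from a small initialization are sharp because they divide the data unevenly. A warm-up removes this imbalance one cluster at a time and ends at the global minimum. Escape from sharp minima, as proposed in [1], therefore yields a global convergence guarantee for a standard non-convex problem, without over-parameterization.

## References

[1] A. Mohtashami, M. Jaggi, S. U. Stich. Special properties of gradient descent with large learning rates. arXiv:2205.15142.

[2] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS 2018.

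[3] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.

[4] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.

[5] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS 2023.

[6] H.-S. Kim, S. Lee. Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219.

[7] D. S. Kalra, M. Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. NeurIPS 2024.

[8] F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

[9] T. Liu, M. Chen, M. Zhou, S. S. Du, E. Zhou, T. Zhao. Towards understanding the importance of shortcut connections in residual networks. arXiv:1909.04653.

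[10] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

[11] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. NeurIPS 2016.

[12] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. COLT 2017.

[13] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978.

[14] M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

[15] Y. Zhang, M. Zhou, W. Xu, M. Fazel, S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.

[16] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

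[17] A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.

[18] L. Bottou, Y. Bengio. Convergence properties of the k-means algorithms. NeurIPS 1994.

[19] W. Qian, Y. Zhang, Y. Chen. Structures of spurious local minima in k-means. IEEE Trans. Inf. Theory, 2022.

[20] B. Fritzke. The LBG-U method for vector quantization. Neural Processing Letters, 1997.

[21] R. C. Jancey. Multidimensional group analysis. Australian Journal of Botany, 1966.

[22] C. Baesens. Slow sweep through a period-doubling cascade. Physica D, 1991.

[23] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points. COLT 2015.

[24] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

## A Notation and Random Initialization

Constants in $O(\cdot)$ are absolute and independent of $C_0$, so $n$ may be assumed larger than any of them. Put $\omega=n^{-3}$, and write $a\approx b$ for $a=b+O(\omega)$. The *score* of $w$ for cluster $i$ is

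$$g_i(w)=2\langle w,\theta_i\rangle-\|w\|^2=\|\theta_i\|^2-\|w-\theta_i\|^2.$$

It is concave and $O(1)$-Lipschitz on balls of constant radius. For all real $\lambda$,

$$g_i((1-\lambda)c+\lambda w)=(1-\lambda)g_i(c)+\lambda g_i(w)+\lambda(1-\lambda)\|w-c\|^2. \tag{4}$$

Let $p_i=k\pi_i$, $m_S=\sum_{i\in S}p_i$ and $\bar p_S=\sum_{i\in S}p_i^2/m_S\in[0.9,1.1]$. Since $c_S$ is a convex combination of the means,

$$\langle c_S,\theta_i\rangle\approx\mathbf 1_{i\in S}\,p_i/m_S,\qquad\|c_S\|^2\approx\bar p_S/m_S. \tag{5}$$

For $|S|\le n$ we have $m_S\le1.1n$, and therefore

$$g_i(c_S)\ge0.6/n\quad(i\in S),\qquad g_i(c_S)\le-0.8/n\quad(i\notin S). \tag{6}$$

We use the following standard bounds.

- $\Pr[\chi_d^2>4d]\le e^{-d/2}$, and $\Pr[\chi_d^2\le1]\le e^{-d}$ for large $d$.
- $\Pr[|\chi_d^2-d|>a\sqrt d]\le2e^{-a^2/8}$ for $0\le a\le\sqrt d$.
- A coordinate of a uniform unit vector exceeds $a\geq0$ with probability at most $e^{-da^2/2}$.
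- The standard Gaussian tail $\bar\Phi$ satisfies $-(\log\bar\Phi)'(a)\le a_++1$.

**Lemma 2.** *Let $n\ge C_0\log k$, $d\ge n^8$ and $\delta\le\omega$. Assign each cluster $i$ to the index $j$ maximizing $g_i(z_j)$.*

1. *For $y>0$, outside an event of probability $O(ke^{-n/100})+k^3n^3\sqrt d\,y$, the following hold: all $\|z_j\|\le2\omega$, no center receives more than $n$ clusters, and $|g_i(z_j)-g_i(z_{j'})|>y$ for all $i$ and $j\ne j'$.*
2. *If the means are orthonormal and $k\to\infty$, the fraction of centers receiving exactly $r$ clusters tends to $e^{-1}/r!$ in probability.*

*Proof.* Write $z_j=\omega G_j/\sqrt d$ and $Z_{ji}=\langle G_j,\theta_i\rangle/\|\theta_i\|$. Outside probability $2ke^{-n^2/8}$, all $j$ satisfy $|\|G_j\|^2-d|\le n\sqrt d$. Then $\|z_j\|\le2\omega$ and

$$\Big|\frac{\sqrt d\,(g_i(z_j)+\omega^2)}{2\omega\|\theta_i\|}-Z_{ji}\Big|\le n^{-2}. \tag{7}$$

*Gaps.* Condition on everything except the coordinate of $z_j$ along $\theta_i$. This coordinate has density at most $\sqrt d/(2\omega)$. On $[-2\omega,2\omega]$, the score $g_i(z_j)$ increases in it with slope at least $1$. Each triple $(i,j,j')$ thus contributes probability at most $n^3\sqrt d\,y$.

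*Loads.* We may assume $k>n$. Define $a$ by $\bar\Phi(a)=n/(100k)$, so that $2\le a\le\sqrt n$. Outside probability $ke^{-n/100}$, we have $\max_jZ_{ji}\ge a$ for all $i$. By (7), the center receiving $i$ then has $Z_{ji}\ge a-2n^{-2}$.

For $|S|=n$, the covariance of $(Z_{ji})_{i\in S}$ has eigenvalues in $[1-2n^{-2},1+2n^{-2}]$. Its density is therefore at most twice that of $\mathcal N(0,(1+2n^{-2})I)$. Also,

$$\bar\Phi\Big(\frac{a-2n^{-2}}{\sqrt{1+2n^{-2}}}\Big)\le\bar\Phi(a-2an^{-2})\le2\bar\Phi(a).$$

A union bound over $j$ and $S$ gives $2k\binom kn(\frac n{50k})^n\le2k(e/50)^n$.

*Poisson limit.* For orthonormal means the $Z_{ji}$ are independent, so the indices $\arg\max_jZ_{ji}$ are independent and uniform. Their occupancy fractions have the stated limit. By (7), the true assignment of $i$ differs only if the two largest $Z_{ji}$ are within $2n^{-2}$. Conditioning on the second largest and using the bound on $(\log\bar\Phi)'$ shows that this has probability $O(n^{-2}\sqrt{\log k})\to0$. By Markov's inequality, only $o(k)$ assignments differ. ∎

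## B Proof of Lemma 1

Put $h=n/T$ and $s_t=\gamma_t/k=\nu(t+1)$. Since $k\le\gamma_-$ and $\gamma_+\le2k$, we have $\nu\in[1/T,2/T]$. By (3), for $|S|\le n$,

$$\eta\le\varepsilon n^{-8},\qquad h\le\eta^2,\qquad\nu m_S\le 2.2n/T\le\eta^2.$$

Condition on the event of Lemma 2(1) with $y=2h$, which fails with probability $O(\varepsilon/n)$. We define a reference process that permits only hand-overs. We then show that it assigns clusters to their nearest centers, that it rarely fails, and that it can be coupled to (2).

### B.1 The reference process

For $2\le|S|\le n$, define the *window*
$$I_S=\{t:|s_tm_S-2|\le\eta\}.$$
Smaller sets have an empty window. Since $s_{T-1}m_S\ge2(1+\varepsilon)$,

$$\emptyset\ne I_S\subseteq[0.8T/n,\ (1-\varepsilon/2)T],\qquad|I_S|\le2\eta T. \tag{8}$$

The process starts at $W_0$, with $S_{j,0}$ the set of clusters for which $j$ has the highest score. A center with an empty set is *idle*. With $S=S_{j,t}$ and independent $\zeta_{j,t}\sim\mathcal N(0,k^2\sigma^2I)$, the update is

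$$w_{j,t+1}=w_{j,t}-s_tm_S(w_{j,t}-c_S)+s_t\zeta_{j,t}, \tag{9}$$

with no drift for idle centers. Thus $w_{j,t}-c_S$ is multiplied by $1-s_tm_S$ before the noise is added.

Center $j$ is *critical* at time $t$ if $t\in I_{S_{j,t-1}}$. One of its clusters $i$ is then *due* if $g_i(w_{j,t})<g_i(z_{j'})$ for some $j'$ idle at time $t-1$. Each due cluster moves to the idle center with the largest $g_i(z_{j'})$. This defines the sets at time $t$.

The process *aborts* at time $t$, without making these moves, if

- **(A1)** $\|\zeta_{j,t-1}\|>T^{-2}/2$ for some $j$,

or if a critical center $j$, with $S=S_{j,t-1}$, meets one of these conditions:

- **(A2)** $|\langle w_{j,t}-c_S,\theta_l\rangle|>\omega$ for some $l\in[k]$.
- **(A3)** $|g_i(w_{j,t})-g_i(z_{j'})|\le2h$ for some $i\in S$ and $j'\in[k]$.
- **(A4)** Two of its clusters are due, or one is due and has the same destination as a due cluster of another center.
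- **(A5)** $t=\max I_S$ and none of its clusters is due.

We record some facts that hold until an abort. Initial sets shrink one cluster at a time, and recruited centers keep a single cluster. Hence at most $k$ sets of size at least two ever occur. While one of them is present, some center is idle.

If $S$ loses $i$ at time $t$, then

$$s_tm_{S\setminus i}\le(2+\eta)(1-0.8/n)\le2-1/n. \tag{10}$$

So each set of size at least two appears before its window, and by (A5) it does not outlast the window. Before the window, and at all times for singletons, the multipliers have modulus at most $1$. Over any stretch of such multipliers, (A1) bounds the accumulated noise by $1/T$. Likewise, an idle center $j$ stays within $1/T$ of $z_j$.

For $t\in I_S$, put $t^-=\lfloor(1-2\eta)t\rfloor$ and $e_r=s_rm_S-2$. We have $e_r=e_t-\nu m_S(t-r)$ and $\nu m_St\in[1.9,2.1]$. Hence $e_r\ge-6\eta$ on $[t^-,t)$, and the average of $e_r$ there is at most $-0.9\eta$. By (8),

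$$\prod_{r=t^-}^{t-1}|1-s_rm_S|=\prod_{r=t^-}^{t-1}(1+e_r)\le e^{-1.8\eta^2t}\le\sigma^n. \tag{11}$$

**Lemma 3.** *Until an abort, every non-idle center satisfies $\|w_{j,r}-c_{S_{j,r}}\|\le1.2$. Suppose further that there is no abort before time $t$, that (A1) does not occur at $t$, and that $j$ is critical at $t$ with set $S$. Then:*

1. *Center $j$ has held $S$ since time $t^-$, and $\|w_{j,t}-c_S\|\le2$.*
2. *If $i\in S$ is due with destination $j'$, then $|g_i(w_{j,t})-g_i(z_{j'})|=O(\eta)$.*

*Proof.* The distance to the centroid is at most $1.1$ at time $0$ and when a center is recruited. When a center is critical, each cluster $l$ that it keeps satisfies $\|w_{j,r}-\theta_l\|\le\|z_{j'}-\theta_l\|\le1.1$ for an idle $j'$. By convexity, the distance to the centroid is again at most $1.1$. At other times, the steps since the set appeared are non-expanding and add noise at most $1/T$. This proves the first claim.

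Item 1 follows from (10), the bound $e_{t^-}\ge-6\eta>-1/n$, and one step of (9).

For item 2, suppose first that $t$ is one of the first two times in $I_S$. All multipliers since $t^-$ then have modulus at most $1$, so (11) gives $\|w_{j,t}-c_S\|\le2/T$. By (6), nothing is due. Hence $t-2\in I_S$. Cluster $i$ was not due at time $t-2$, so $g_i(w_{j,t-2})\ge g_i(z_{j'})>g_i(w_{j,t})$. The two intervening multipliers have product $1+O(\eta)$, so $\|w_{j,t}-w_{j,t-2}\|=O(\eta)$. ∎

### B.2 Clusters stay with their nearest centers

**Lemma 4.** *If the process has not aborted by time $t\le T$, then $g_i(w_{j,t})\ge g_i(w_{j',t})+h$ for all $i\in S_{j,t}$ and $j'\ne j$.*

*Proof.* Let $t_0=\lfloor T/(3n)\rfloor$ for the random initialization. For the trapped initialization let $t_0=0$, at which time the claim follows from (6).

**Times $t\le t_0$, random initialization.** No center is critical, and all multipliers lie in $[0,1]$. A center with set $S$ is within $1/T$ of $z_j+a_j(c_S-z_j)$, where $a_j=1-\prod_{r<t}(1-s_rm_S)$. The score of this point for cluster $i$ exceeds $g_i(z_j)$ by

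$$a_j\big(2\langle c_S,\theta_i\rangle-a_j\|c_S\|^2+O(\omega)\big).$$

This gain is at least $a_j/(2n)$ for $i\in S$, and at most $O(\omega)a_j$ otherwise. With $X=\min(1,\sum_{r<t}s_r)$, every non-idle center has $X/2\le a_j\le1.1nX$. So the holder of $i$ gains at least $X/(4n)$, while any other center gains at most $O(X/n^2)$. The initial margin $2h$ thus decreases by at most $O(1/T)\le h$. At time $t_0$ we have $1-a_j\le\omega$.

**Times $t>t_0$.** We claim that every center with $S_{j,t-1}\ne\emptyset$ satisfies:

- **(a)** If $j$ is not critical, then $g_l(w_{j,t})\ge1/(2n^2)$ for $l\in S_{j,t-1}$.
- **(b)** For $l\notin S_{j,t-1}$, we have $g_l(w_{j,t})\le-1/(2n^2)$. The only possible exception is the cluster that $j$ most recently lost, for which the score is at most $O(\omega)$.

Write $w=w_{j,t}$. There are four cases.

*A non-critical center with its initial set $S$.* Here $\|w-c_S\|=O(\omega)$, and (6) applies.

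*A critical center with set $S$.* By (A2) and (5), $\langle w,\theta_l\rangle\approx\mathbf 1_{l\in S}p_l/m_S$. Thus $\|w\|\ge0.8/n$, and $g_l(w)\approx-\|w\|^2$ for $l\notin S$.

*A non-critical center that has lost a cluster.* Suppose it last lost $i$ from $S$, while at position $w_*$. Put $S'=S\setminus\{i\}$, and abbreviate $m=m_S$, $m'=m_{S'}$, $c'=c_{S'}$, $\bar p=\bar p_{S'}$ and $\beta=p_i/m$.

By (A2), $\langle w_*,\theta_l\rangle\approx\mathbf 1_{l\in S}p_l/m$. By Lemma 3, $g_i(w_*)\approx0$, so $\|w_*\|^2\approx2\beta$. It follows that

$$g_l(w_*)\approx\frac{2(p_l-p_i)}m\quad(l\in S'),\qquad\|w_*-c'\|^2\approx\frac{\bar p}{m'}-\frac{2(\bar p-p_i)}m. \tag{12}$$

No $l\in S'$ was due, so $(p_l-p_i)/m\ge-O(\omega)$. This gives

$$\beta\le\tfrac12+O(\omega),\qquad\|w_*-c'\|^2\le\bar p/m'+O(\omega). \tag{13}$$

Let $q=\max(1-2\beta,0)$, so that $1-q\ge1.6/n$. The first multiplier after the loss is $-(1-2\beta)+O(\eta)$, and later ones have modulus at most $1$. Up to an error of norm $O(\omega)$, we therefore have

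$$w=(1-\lambda)c'+\lambda w_*\qquad\text{with }|\lambda|\le q.$$

For $l\in S'$, concavity reduces (a) to the endpoints $\lambda=\pm q$. At $\lambda=q$, (4) and (6) give a score of at least $0.96/n^2-O(\omega)$. At $\lambda=-q<0$ we have $(1+q)/m'=2/m$. Substituting (5) and (12) into (4) shows that the score is, up to $O(\omega)$,

$$\frac2m\Big((1-q)\big[(2+q)p_l-(1+q)\bar p\big]+q^2(p_l-p_i)\Big).$$

The square bracket is at least $0.7-0.2q\ge\frac12$. So the score is at least $(1-q)/m-O(\omega)\ge1/n^2$. This proves (a).

For (b), any $l\in S'$ satisfies
$$\langle w,\theta_l\rangle\approx p_l\Big(\frac{1-\lambda}{m'}+\frac\lambda m\Big)\ge \frac{p_l}m.$$
Hence $\|w\|\ge0.8/n$, while $g_l(w)\approx-\|w\|^2$ for $l\notin S$. For the lost cluster, (4) and (13) give

$$g_i(w)\approx(1-\lambda)\big(\lambda\|w_*-c'\|^2-\bar p/m'\big)\le O(\omega).$$

*A recruited center with set $\{i\}$.* Take $\beta$ and $q$ from its hand-over. Its first multiplier is $1-2\beta+O(\eta)$. So, up to an error of norm $O(\omega)$, we have $w=(1-\lambda)\theta_i$ with $|\lambda|\le q$. Its score is $1-\lambda^2+O(\omega)$ for $i$, and $-(1-\lambda)^2+O(\omega)$ for other clusters. This completes the proof of (a) and (b).

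Now fix a cluster $l$. Idle centers have scores $O(\omega)$. If the holder of $l$ at time $t-1$ is not critical, (a) and (b) give a margin of order $n^{-2}$.

If the holder is critical, then $l$ has never moved. By (b), every other non-idle center trails the idle centers by order $n^{-2}$. The holder's score and the values $g_l(z_{j'})$ of the idle centers are pairwise more than $2h$ apart, by (A3) and Lemma 2. The process gives $l$ to the best of them. Replacing $z_{j'}$ by $w_{j',t}$ changes each score by $O(1/T)$, which leaves a margin of at least $h$. ∎

### B.3 Aborts are unlikely

**Lemma 5.** *Let $U\sim\mathcal N(0,vI_d)$ with $v>0$. Let $i\ne l$ lie in a set $S$ with $|S|\le n$, and let $b,b'$ and $y>0$ be $O(\omega)$. Let $E$ be the event $\max_{l'}|\langle U,\theta_{l'}\rangle|\le\omega$. Then:*

1. $\Pr[E^c,\ \|U\|\le2]\le2ke^{-n^2/10}$.
2. $\Pr[|g_i(c_S+U)-b|\le y]\le4n\sqrt d\,y$.
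3. $\Pr[E,\ |g_i(c_S+U)-b|\le y,\ |g_l(c_S+U)-b'|\le y]\le O(n^3dy^2)+e^{-d/2}$.

*Proof.* Item 1 follows from the tail bound for a uniform direction, since $d\omega^2\ge n^2$.

For item 2, condition on the direction of $U$ and let $R=\|U\|$. Then $g_i(c_S+U)-b=\psi(R):=A+2BR-R^2$, where $A-y\ge1/(2n)$ by (6). As $\psi$ is concave and $\psi(0)>y$, the set $\{R>0:|\psi(R)|\le y\}$ is an interval. On it,

$$R\psi'(R)=\psi(R)-A-R^2\le-1/(2n).$$

So $\log R$ must lie in an interval of length at most $4ny$. By Stirling's formula, the density of $\log R$ is at most
$$2(d/2)^{d/2}e^{-d/2}/(d/2-1)!\le\sqrt d$$
for every $v$. This proves item 2.

For item 3, suppose first that $v<1/(n^3d)$. Outside probability $e^{-d/2}$ we have $\|U\|\le2n^{-3/2}$, and (6) excludes the event.

Otherwise, let $U_1$ be the coordinate of $U$ along $\theta_i-\theta_l$. The difference of the two scores is a constant plus $2\langle U,\theta_i-\theta_l\rangle$. The event therefore confines $U_1$ to an interval of length at most $2y$, which has probability $O(n^{3/2}\sqrt d\,y)$. It also forces $|U_1|\le2\omega$. Given such a $U_1$, the argument for item 2 applies to the other $d-1$ coordinates and gives a further factor $4n\sqrt d\,y$. ∎

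**Lemma 6.** *The reference process aborts with probability $O(\varepsilon/n)$.*

*Proof.* Condition (A1) has total probability at most $kTe^{-d/2}\le1/T$.

Fix $t$ and condition on the history up to $t^-$. Let $J_t$ be the set of centers $j$ with $t\in I_{S_{j,t^-}}$, taken to be empty if the process has aborted by then. For $j\in J_t$, continue (9) to time $t$ with the set $S=S_{j,t^-}$ held fixed. Let $U_j$ be the resulting displacement from $c_S$.

The $U_j$ are conditionally independent Gaussians with covariances $v_jI$. The last noise term gives $\sqrt{v_j}\ge\sigma/n$. By (11) and Lemma 3, their means have norm at most $1.2\sigma^n$. We may therefore treat them as centered, at a cost of $\sigma|J_t|$ in total variation.

Suppose the process aborts at time $t$ and (A1) does not occur. By Lemma 3, every critical center lies in $J_t$, has displacement $U_j$, and satisfies $\|U_j\|\le2$. For each $j\in J_t$, we bound the four remaining causes.

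- **(A2)** has probability at most $2ke^{-n^2/10}$ by Lemma 5(1).
- **(A3)** has probability at most $nk\cdot8n\sqrt d\,h$ by Lemma 5(2).
- **(A4)**, in the absence of (A2), requires two scores to be within $O(\eta)$ of values $g_i(z_{j'})$, by Lemma 3(2). For two clusters of $j$, there are at most $n^2k^2$ choices of clusters and destinations. Each has probability $O(n^3d\eta^2)$ by Lemma 5(3). For clusters of different centers with a common destination, there are at most $nk^2$ choices. Each has probability $O(n^2d\eta^2)$ by independence and Lemma 5(2).
- **(A5)** requires $t=\max I_S$. At least $\eta/(2\nu m_S)-2\ge\eta T/(5n)$ of the last steps then have $e_r\ge\eta/2$. The noise added just before these steps is amplified by at least $e^{\eta^2T/(15n)}=\sigma^{-n/15}$. Hence $\sqrt{v_j}\ge\sigma^{1-n/15}/n\ge2$, and $\Pr[\|U_j\|\le2]\le e^{-d}$.

The conditional probability of such an abort at time $t$ is thus $O(n^5k^2d\eta^2)|J_t|$. At most $k$ sets with a nonempty window occur, so (8) gives $\sum_t|J_t|\le2k\eta T$ on every trajectory. Taking expectations and summing over $t$ gives

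$$O(n^5k^3d\eta^3T)=O\big(n^8k^3dL^{3/2}/\sqrt T\big)=O(\varepsilon/n).\qquad∎$$

### B.4 Coupling with gradient descent

Suppose the reference process has not aborted by time $t$. All centers have norm at most $3$ by Lemma 3. For $x\in C_i$, $i\in S_{j,t}$ and $j'\ne j$, Lemma 4 gives

$$\|x-w_{j',t}\|^2-\|x-w_{j,t}\|^2\ge h-12/T\ge h/2.$$

So $j$ is the nearest center of every point in $C_i$. For $\tau=0$, (1) shows that the updates (2) and (9) agree, with $\zeta=-k\xi$.

For $\tau>0$, each incorrect softmax weight is at most $e^{-h/(4\tau)}\le\sigma^{n/4}$. The gradient then differs from its value for $\tau=0$ by $O(k\sigma^{n/4})$. The two Gaussian transitions are thus at total variation distance $O(k\sigma^{n/4-1})$. Couple them maximally at each step. The probability that they separate before an abort is $O(Tk\sigma^{n/4-1})\le1/T$.

With probability $1-O(\varepsilon/n)$, GD therefore equals a reference process that does not abort. Items 1 and 2 of Lemma 1 follow from the construction and (8). Item 3 follows from (9), Lemma 3 and the bound on the accumulated noise. ∎

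## C Proof of Theorem 1

By Lemma 1, each center holds exactly one cluster from time $(1-\varepsilon/2)T$ on. Relabel so that center $i$ holds cluster $i$. In the remaining steps $\gamma_t\pi_i\in[0.8,2-2\varepsilon]$, so $|1-\gamma_t\pi_i|\le1-2\varepsilon$. Lemma 1(3) gives $\|w_{i,T}-\theta_i\|\le2/T$.

Let $\Theta=(\theta_1,\dots,\theta_k)$, so that $f(\Theta)\le1/(2T^2)$. If $f(W)\le f(\Theta)$, then $f_0(W)\le2/T$ by (1). Each $\theta_i$ is then within $O(\sqrt{k/T})$ of a center, and these centers are distinct. Thus a global minimizer $W_\star$ exists, and after relabeling $\|W_\star-\Theta\|_F=O(k/\sqrt T)$.

On the ball $\|W-\Theta\|_F\le0.1$, every incorrect softmax weight is at most $e^{-1/(2\tau)}$. Differentiating (1) shows that the Hessian differs from $\mathrm{diag}(\pi_i)\otimes I$ by

$$O\big(k\tau^{-1}e^{-1/(2\tau)}\big)\le\varepsilon/(2k)$$

in operator norm. For $\tau=0$ the difference is zero. Since $\Gamma\le2k$, the GD map is $(1-\varepsilon)$-Lipschitz on this ball. It fixes $W_\star$, and both $W_\star$ and $W_T$ are within $0.01$ of $\Theta$. The iterates therefore stay in the ball and converge at the stated rate. ∎

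## D Proof of Corollary 1

*Gaussian mixtures.* By Chernoff's bound, the weight condition fails with probability at most $2ke^{-n/300}$. Outside probability $Ne^{-d/2}$, each sample is within $2\sqrt{\tau d}\le1/(2T)$ of its $\mu_i$, and so is each empirical mean. Outside probability $2k^2e^{-n^2/8}$, we have $|\langle\mu_i,\mu_l\rangle|\le\omega/2$ for all $i\ne l$. Together these imply Definition 1.

*Arbitrary arrangements.* All features have norm $1$. For $y,y'$ in the same cluster, outside probability $e^{-d/4}$,

$$\|\phi(y)-\phi(y')\|^2\le\frac2d\sum_q\langle a_q,y-y'\rangle^2\le\frac{4r^2}{B^2}\le T^{-2}.$$

For $y,y'$ in different clusters, $\langle\phi(y),\phi(y')\rangle$ is an average of $d/2$ independent cosines with mean $e^{-\|y-y'\|^2/(2B^2)}\le e^{-n/2}\le\omega/2$. By Hoeffding's inequality, its modulus exceeds $\omega$ with probability at most $2e^{-n^2/16}$.

Take a union bound over the at most $e^{2n}$ pairs and average within clusters. This gives radius at most $1/T$, $\|\theta_i\|^2\in[1-T^{-2},1]$ and $|\langle\theta_i,\theta_l\rangle|\le\omega$. ∎

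## E Proof of Theorem 2

Since $n\to\infty$, Lemma 1 holds with probability tending to one. For orthonormal means and equal weights,

$$\sum_{i\in S}\|w-\theta_i\|^2=|S|-1+|S|\,\|w-c_S\|^2. \tag{14}$$

By (1) and Lemma 1(1), $f(W_t)$ equals $\frac1{2k}$ times the sum of (14) over the non-idle centers, up to an $o(1)$ error that is uniform in $t$.

Let $r_j=|S_{j,0}|$, and suppose $\gamma_t/k\to s\in(\frac2{b+1},\frac2b)$. Sets larger than $b$ completed their hand-overs a constant fraction of $T$ before time $t$. Sets of size at most $b$ have not reached their windows. So an initially used center holds $\min(r_j,b)$ clusters, and a recruited center holds one.

Over the last constant fraction of $T$ steps, the multipliers of these centers are bounded away from $1$ in modulus. By Lemma 1(3), they are all within $o(1)$ of their centroids. Hence

$$f(W_t)=\frac1{2k}\sum_j(\min(r_j,b)-1)_++o(1),$$

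which tends to $\ell_b$ by Lemma 2(2).

While $\gamma_t\le(1-\varepsilon)k$, no set of size two has reached its window. Every center with $r_j\ge2$ therefore contributes at least $1$ in (14). So $f(W_t)\ge\ell_2-o(1)$ at all such times simultaneously. ∎

## F Proof of Theorem 3

By Lemma 2 with $y=d^{-0.6}$, the following hold with probability tending to one: all $\|z_j\|\le2\omega$, all initial score gaps exceed $d^{-0.6}$, and at least $k/3$ centers are idle. Let $H=\lfloor e^{\sqrt d}\rfloor$.

At a given step write $\gamma=\gamma_t$, $s=\gamma/k$ and $v=\gamma^2\sigma_t^2=\gamma K_t/d$. A center holding a set $S$ of $m$ points moves to $w^+=(1-sm)w+sm\,c_S$, where $sm\le\gamma\le1$. It then receives noise $\zeta\sim\mathcal N(0,vI)$. For $\lambda>0$ and $y=2\lambda v$,

$$\mathbb E\,e^{\pm\lambda\|a+\zeta\|^2}=(1\mp y)^{-d/2}\exp\Big(\pm\frac{\lambda\|a\|^2}{1\mp y}\Big), \tag{15}$$

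where the upper sign requires $y<1$.

**The case $\sup_tK_t\le d^{1/10}$.** We show that idle centers stay idle. Fix one, and let $\tilde z_t$ be its initial position plus its accumulated noise. For each point $\theta_i$, let $Z_t=\|\tilde z_t-\theta_i\|^2$. Let $F_t$ be the smallest squared distance from $\theta_i$ to the other centers, and put $G_t=Z_t-F_t$.

Stop at the first time at which some $i$ has $G_t\le0$ or $Z_t<1-\frac1{4k}$. Up to that time, the center is at $\tilde z_t$.

Take $\lambda=d^{0.7}$. Then $y\le2ksd^{-0.2}\le s/100$ and $dy^2/\lambda\le4ksd^{-0.1}\le s/100$. Consider a step before stopping, and let the holder of $\theta_i$ have $m$ points. By convexity, its squared distance after the drift satisfies

$$F^+\le(1-sm)F_t+sm(1-1/m)=F_t-s\big(m(F_t-1)+1\big).$$

The two centers receive independent noise, so (15) gives

$$\frac1\lambda\log\mathbb E_t\,e^{-\lambda G_{t+1}}\le(1+2y)F^+-(1-y)Z_t+\frac s{100}. \tag{16}$$

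If $F_t\ge1-\frac1{2k}$, then $F^+\le F_t-\frac s2\max(F_t,1)$. The right side of (16) is then at most $-(1-y)G_t-s/4$. This is at most $-G_t$ when $G_t\le1$, and at most $-\frac12$ otherwise.

If $F_t<1-\frac1{2k}$, then $F^+\le1-\frac1{2k}$. Since $Z_t\ge1-\frac1{4k}$, the right side of (16) is at most $-\frac1{5k}$.

In all cases,
$$\mathbb E_t\,e^{-\lambda G_{t+1}}\le e^{-\lambda G_t}+e^{-\lambda/(5k)}.$$
By optional stopping, the probability of stopping by time $H$ with $G_t\le0$ for this $i$ is at most $e^{-d^{0.1}}+He^{-\lambda/(5k)}$.

Without conditioning on the initialization, $\tilde z_t$ is a centered isotropic Gaussian. The event $Z_t<1-\frac1{4k}$ requires its cosine with $\theta_i$ to exceed $1/(2\sqrt k)$, which has probability at most $e^{-d/(8k)}$.

A union bound over centers, points and times shows that, with probability tending to one, at least $k/3$ centers stay idle until time $H$. By (14), the loss is at least the number of idle centers divided by $2k$. It is therefore at least $1/6$.

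**The case $\inf_tK_t\ge7$.** We show that no center approaches a data point. Fix $i$ and $j$, and let $D_t=\|w_{j,t}-\theta_i\|^2$ and $\bar D=\min(D_t,1)$. Since $\|c_S-\theta_i\|\le\sqrt2$, the squared distance after the drift satisfies $\sqrt{D^+}\ge\sqrt{\bar D}-2.5\gamma$. Hence $D^+\ge\bar D-5\gamma$.

Take $\lambda=d/10$, so that $y=\gamma K_t/5\ge1.4\gamma$. By (15) and $\log(1+y)\ge y/(1+y)$,

$$\frac1\lambda\log\mathbb E_t\,e^{-\lambda D_{t+1}}\le-\frac{5y+\bar D-5\gamma}{1+y}\le-\frac{y+\bar D}{1+y}\le-\bar D.$$

Thus $\mathbb E_t\,e^{-\lambda D_{t+1}}\le e^{-\lambda D_t}+e^{-\lambda}$. As $D_0\ge0.9$, Markov's inequality gives $\Pr[D_t\le\frac12]\le(t+1)e^{-0.4\lambda}$. A union bound over $i$, $j$ and $t\le H$ shows that $f(W_t)\ge1/4$ throughout, with probability tending to one. ∎
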